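\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fT}{\mathfrak{T}}

\title{The Exact Price of Removing Position Bias from Full-Attention Causal Transformers in the Long-Context Limit}
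\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether position bias can be trained out of a causal Transformer. We consider $M$ layers of full causal softmax attention, with bounded $C^1$ tokenwise maps and rotary or no positional encoding. The context length tends to infinity with the network fixed, and influence is measured by replacing one token. We give a task, built on an $N\times N$ table, whose context is i.i.d.\ and whose answer does not depend on its order. For almost all tables, and all weights in a size range that allows width nearly linear in $N$, the content error $\cE$ and the position bias $\cB$ obey
\[
\sqrt{\cE}+\sqrt{(M-1)\cB}\ \ge\ 1-o(1)\qquad(N\to\infty).
\]
The whole frontier is attained. The least relative mean squared error is therefore $1/M+o(1)$, and all near-optimal networks share one explicit positional profile. Every network that beats the zero predictor by more than $o(1)$ has unbounded primacy and, counting the query token, is lost in the middle. Conversely, we give a weight-independent control law that multiplies depth by at most $K$ and position bias by at most $e/K$. It applies to every network of this type and every stationary weakly mixing source. As its added heads become sharp, it preserves the limiting prediction and the position-averaged response. On our task it is exactly optimal. Two layers reach vanishing error on the same task if the mask is removed or the first layer uses a long sliding window.
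\end{abstract}

\noindent\textbf{Keywords:} positional influence; Lost-in-the-Middle; influence control; causal masking; rotary encoding; Laguerre polynomials; depth lower bounds.\par
\smallskip
\noindent\textbf{MSC 2020:} 68T07; 68Q17; 33C45.

\section{Introduction}

Language models often make better use of evidence at either end of a prompt than of evidence in its interior \cite{liu,hsieh}. Huan and Yuan \cite{hy} study this effect through a positional influence density. They give sufficient conditions for a middle deficit and propose three regularizers intended to flatten the density. They leave open whether flattening can succeed in a network with shared weights while the task is preserved. Any such method must in the end choose some weights, so we ask about all weights at once:
\begin{quote}
Can a causal Transformer treat all positions alike and still solve its task? If it cannot, how much must it give up?
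\end{quote}

The question is most informative for a task that gives no reason to prefer any position. In ours, the context is an i.i.d.\ mixture of cells of a sign table and signed items, each naming a column. The last token names a row. The answer is the signed average, over the items, of the entries in that row.

On this task the answer is negative, and the loss can be computed exactly. A network of depth $M$ that is too narrow to give each column its own coordinate has relative error at least about $1/M$. If its influence is flat, it does essentially no better than the zero predictor. Thus learning the task creates position bias, whatever the optimizer or the penalty. Additional depth buys the bias back, and one construction does so for every network in the class.

\subsection{Relation to prior work and novelty}

\paragraph{Theories of position bias.}
Attention rollout gives primacy \cite{wu}, and U-shaped profiles once residual paths are included \cite{hera}. Chowdhury \cite{chow} derives powers of $\log(1/p)$ for uniform attention at initialization. Duerinckx, Geshkovski and Rossi \cite{dgr} identify the order-$1/L$ effect of a single token in a nonlinear model on the circle and prove a U-shape under a smallness condition. These results describe specified weights or transport models, and do not say what the best choice of weights can achieve. Our Proposition~\ref{prop:response} carries the calculations of \cite{chow,dgr} over to arbitrary finite-depth networks. Averaging over rotary phases also appears in \cite{blumer}.

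\paragraph{Costs of the causal mask.}
Ding et al.\ \cite{ding} show that a particular linear-attention construction for in-context regression is suboptimal when masked. Chen, Peng and Wu \cite{cpw} prove an unconditional encoder--decoder separation for $M$-step composition. Their input has a prescribed order, their size bound at length $L$ is $L^{2^{-4M}}$, and one more layer solves the task. Our bound concerns a single order-free task at every depth and has a sharp constant. Their bound, unlike ours, holds at an explicit finite length, so neither implies the other. Li and Cotterell \cite{lc} show by logical methods that local attention adds expressive power to global attention. Proposition~\ref{prop:window} is a statistical counterpart.

\paragraph{Ingredients of the control law.}
Repeatedly smoothing residuals is Tukey's twicing \cite{tukey}, which has been applied to attention to counter oversmoothing \cite{an}. Heads that attend to earlier copies of a token occur in trained models \cite{wang}. The link between Ces\`aro averaging and the unilateral shift is due to Brown, Halmos and Shields \cite{bhs}.

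\paragraph{Novelty statement.}
To our knowledge, this is the first proof that position bias is necessary, over all weights, for solving a position-symmetric task. The exact trade-off and the control law that attains it also appear to be new.

\subsection{Mathematical viewpoint}

The argument has three steps.
\begin{enumerate}[label=(\roman*)]
\item The response to a token at relative position $p$ is a polynomial $R(u)$ of degree less than $M$ in $u=\log(1/p)$.
\item Near $p=1$ almost no later tokens are available as relays. Hence $R(0)$ consists of single attention edges into the query. These have too few parameters to correlate with a random table, even if the network has memorized it.
\item A polynomial that vanishes at $u=0$ cannot be close to a nonzero constant. The Laguerre basis gives the exact distance, and the extremal polynomial suggests the control law.
\end{enumerate}

\subsection{Contributions}

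The class $\fT(M,H,d,\Lambda)$ consists of full-attention causal networks with $M$ layers, $H$ heads, width $d$, rotary or no positional encoding, and $C^1$ bounds $\Lambda$. The content error $\cE$ is the squared error of the position-averaged response. The position bias $\cB$ is the variance of the response across positions. Both are limits as the context length $L\to\infty$ with the network fixed. The error $\Err_L$ is normalized so that the zero predictor scores $1$ in the limit. Put
\begin{equation}\label{eq:eps}
\varepsilon:=\frac{600\,M^2Hd\,\log(2H\Lambda N)}{N}.
\end{equation}

\begin{theorem}[Core conclusions]\label{thm:main}
Let $M,N\ge2$ and $\varepsilon<1$. For all but a fraction $e^{-N}$ of the tables, every network in $\fT(M,H,d,\Lambda)$ satisfies \textup{(i)} and \textup{(ii)} on the task of Section~\ref{sec:task}.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\sqrt{\cE}+\sqrt{(M-1)\cB}\ge\sqrt{1-\varepsilon}$, and $\liminf_L\Err_L\ge(1-\varepsilon)/M$.
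\item If $\limsup_L\Err_L<1-\varepsilon$, the influence density grows at least like $\log^2(1/p)$ as $p\downarrow0$. With the query token counted, the network is lost in the middle at every sufficiently small scale.
\end{enumerate}
In the other direction:
\begin{enumerate}[label=(\roman*),leftmargin=2em,start=3]
\item For fixed $M$ and $N\to\infty$, networks in $\fT(M,1,14,N^4)$ that do not depend on the table attain every point of $\sqrt{\cE}+\sqrt{(M-1)\cB}=1$, and the error $1/M$, up to $o(1)$.
\item Algorithm 1 converts any network in any of these classes into one of depth $1+(M-1)K$ and width $3d+2$. Fix a stationary weakly mixing source and let the added heads become sharp. Then the limiting prediction and the position-averaged response are preserved, and $\cB$ is multiplied by at most $e/K$.
\end{enumerate}
\end{theorem}

\paragraph{Organization of the paper.}
Section~\ref{sec:model} defines the model and its response. Section~\ref{sec:trade} proves (i)--(iii). Section~\ref{sec:control} proves (iv) and treats sliding windows. Section~\ref{sec:end} lists the limitations, and Appendix~\ref{app} proves the long-context limit.

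\section{Causal Residual Transformers in the Long-Context Limit}\label{sec:model}

\subsection{Notation convention}

Let $\cV$ be a finite vocabulary. The state $X_i^0\in\R^d$ is the embedding of the token $z_i$. For $0\le k<M$, each of the $H$ heads of layer $k$ has its own maps $q,\kappa,v:\R^d\to\R^d$ and computes
\begin{equation}\label{eq:layer}
a_i=\frac{\sum_{l\le i}w_{il}\,v(X_l^k)}{\sum_{l\le i}w_{il}},
\qquad
w_{il}=\exp\langle q(X_i^k),O^{i-l}\kappa(X_l^k)\rangle .
\end{equation}
The next state is $X_i^{k+1}=\Phi_k(X_i^k,a_i^1,\dots,a_i^H)$. The output $F_L$ is the first coordinate of $X_L^M$. The orthogonal matrix $O$ is the rotary encoding \cite{su}, and $O=I$ means no encoding.

The network belongs to $\fT(M,H,d,\Lambda)$, where $\Lambda\ge1$, if all maps $q,\kappa,v,\Phi_k$ are $C^1$, and the embeddings, the maps and their derivatives have norm at most $\Lambda$. The states of any $C^1$ network stay in a compact set, independently of $L$. After a cutoff outside that set, the network lies in one of these classes. Residual connections, regularized layer normalization and smooth feed-forward blocks of any size are absorbed into the maps. In particular, the $M$-layer recursion of \cite{hy} is covered.

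The context $z_1,\dots,z_{L-1}$ is drawn from a stationary weakly mixing process with marginal $\mu$. The query $z_L=\omega$ is drawn independently from a law $\pi$. We write $G$ for the closure of $\{O^n:n\in\mathbb Z\}$, a compact abelian group, and $\dd g$ for its Haar probability measure.

\subsection{Positional influence}

\begin{definition}
Let $F_L^{(j)}$ be the output after $z_j$ is replaced by an independent draw from its marginal law. The influence of position $j$ is
\[
I_L(j):=\tfrac12\,\E\bigl(F_L-F_L^{(j)}\bigr)^2 .
\]
The regional average over an interval $J$ is $\frac{L}{|J|}\sum_{j/L\in J}I_L(j)$. As in \cite{hy}, the network is \emph{lost in the middle at scale $\delta$} if the averages over $[0,\delta)$ and $[1-\delta,1]$ both exceed the average over $[\delta,1-\delta)$.
\end{definition}

\begin{remark}
This is the finite-difference analogue of the input-adjoint energy of \cite{hy}. A theorem about all weights needs it. Precomposing with a smooth map that fixes each embedding and is constant near it makes the input adjoint vanish without changing any output.
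\end{remark}

\subsection{The long-context response}

Define limiting states $\bar X^k(z)$ for $z\in\cV$, starting from the embedding. For each head of layer $k$, set
\begin{gather*}
\alpha(z,g,z'):=\frac{\exp\langle q(\bar X^k(z)),g\kappa(\bar X^k(z'))\rangle}{Z(z)},\\
\bar a(z):=\iint\alpha(z,g,z')\,v(\bar X^k(z'))\dd g\dd\mu(z'),
\end{gather*}
where $Z(z)$ is chosen so that $\iint\alpha\dd g\dd\mu=1$. Then $\bar X^{k+1}(z):=\Phi_k(\bar X^k(z),\bar a^1(z),\dots,\bar a^H(z))$. We write $\partial_0\Phi_k(z),\dots,\partial_H\Phi_k(z)$ for the partial derivatives at this point.

For each head let
\[
\psi(X,g,X';a):=e^{\langle q(X),g\kappa(X')\rangle}\bigl(v(X')-a\bigr).
\]
Let $\bar\psi$, $\bar\psi_1$ and $\bar\psi_2$ be its value, its $X$-derivative and its $X'$-derivative at $(\bar X^k(z),g,\bar X^k(z');\bar a(z))$, each divided by $Z(z)$. For an inserted token $\zeta$, define the source, local and cone terms
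\begin{align*}
S_k(g,z,\zeta)&:=\sum_h\partial_h\Phi_k(z)\,\bar\psi^h(z,g,\zeta),\\
B_k(z)&:=\partial_0\Phi_k(z)+\sum_h\partial_h\Phi_k(z)\iint\bar\psi_1^h(z,g,z')\dd g\dd\mu(z'),\\
(C_k\xi)(g,z)&:=\sum_h\partial_h\Phi_k(z)\iint\bar\psi_2^h(z,gg'^{-1},z')\,\xi(g',z')\dd g'\dd\mu(z').
\end{align*}
With $(\cJ\xi)(u):=\int_0^u\xi(t)\dd t$, define $\xi^k(u,g,z,\zeta)\in\R^d$ by
\begin{equation}\label{eq:rec}
\xi^0=0,\qquad \xi^{k+1}=S_k+B_k\xi^k+C_k\cJ\xi^k .
\end{equation}
Let $r(u,g,\omega,\zeta)$ be the first coordinate of $\xi^M$. The \emph{response} is
\[
R(u):=r(u,\cdot)-\int r(u,\cdot)\dd\mu(\zeta)\ \in\ \cH:=L^2(\mathrm dg\otimes\pi\otimes\mu).
\]
By \eqref{eq:rec}, it is a polynomial in $u$ of degree at most $M-1$. Throughout, $u=\log(1/p)$, so that $\mathrm dp$ on $(0,1)$ becomes $e^{-u}\mathrm du$ on $(0,\infty)$.

\begin{proposition}[Long-context response]\label{prop:response}
The following hold as $L\to\infty$.
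\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $F_L$ converges almost surely to the first coordinate of $\bar X^M(\omega)$.
\item For every interval $J\subset[0,1]$,
\[
L\sum_{j<L,\ j/L\in J}I_L(j)\longrightarrow\int_J\|R(u)\|^2\dd p .
\]
\item Suppose the context is i.i.d. Let $\tau(\omega,\zeta)$ have $\mu$-mean zero in $\zeta$, and put $T_L=L^{-1}\sum_{j<L}\tau(\omega,z_j)$. Then
\[
L\,\E\Var(F_L-T_L\mid\omega)\longrightarrow\int_0^1\|R(u)-\tau\|^2\dd p .
\]
\end{enumerate}
For fixed $O$, the convergence is uniform over any set of networks that is compact for $C^1$ convergence on bounded sets.
\end{proposition}

The proof is in Appendix~\ref{app}. By (b), the normalized influence density of the context is $\mathfrak m(p):=\|R(u)\|^2/\int_0^1\|R\|^2\dd p$ whenever $R\ne0$.

\begin{definition}
The position-averaged response, the position bias, and the content error for a target $\tau$ are
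\[
\bar R:=\int_0^1R\dd p,\qquad
\cB:=\int_0^1\|R-\bar R\|^2\dd p,\qquad
\cE:=\|\bar R-\tau\|^2 .
\]
\end{definition}

The limit in (c) equals $\cE+\cB$. A nonconstant polynomial has unbounded norm, so $\mathfrak m\equiv1$ exactly when $\cB=0$.

We use the Laguerre polynomials $\ell_n(u)=\sum_{k=0}^n\binom nk(-u)^k/k!$. They are orthonormal for $e^{-u}\mathrm du$ and satisfy $\ell_n(0)=1$ and $\ell_n=(1-\cJ)^n1$. Writing $R=\sum_{n<M}R_n\ell_n$ gives
\begin{equation}\label{eq:lag}
\bar R=R_0,\qquad \cB=\sum_{n=1}^{M-1}\|R_n\|^2,\qquad R(0)=\sum_{n=0}^{M-1}R_n .
\end{equation}

\section{The Trade-Off Between Accuracy and Position Bias}\label{sec:trade}

\subsection{A position-symmetric task}\label{sec:task}

Fix $W\in\{\pm1\}^{N\times N}$. The vocabulary consists of \emph{items} $(x,s)$, \emph{cells} $(y,x,t)$ and \emph{queries} $(y,\sigma)$, regarded as three disjoint sets. Here $x,y\in\{1,\dots,N\}$ and $s,t,\sigma\in\{\pm1\}$.

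The context is i.i.d. With probability $1/2$ a token is a uniform item. Otherwise it is the cell $(y,x,W_{yx})$ for a uniform pair $(y,x)$. The query is uniform. The answer is
\[
T_L=\frac1L\sum_{j<L}\tau(\omega,z_j),\qquad
\tau\bigl((y,\sigma),(x,s)\bigr)=\sqrt2\,\sigma s\,W_{yx},
\]
with $\tau=0$ on cells. Thus $\|\tau\|=1$, and $T_L$ is a symmetric function of the context. A long context displays the whole table. The relative error is
\[
\Err_L:=L\,\E(F_L-T_L)^2 .
\]
By Proposition~\ref{prop:response}(c), $\liminf_L\Err_L\ge\cE+\cB$. If $\E[F_L\mid\omega]=0$ for all $L$, then $\Err_L\to\cE+\cB$.

\subsection{The last items cannot be looked up}

\begin{lemma}\label{lem:count}
For all but a fraction $e^{-N}$ of the tables $W$, every network in $\fT(M,H,d,\Lambda)$ satisfies
\[
\|\lambda R(0)-\tau\|^2\ge1-\varepsilon\qquad\text{for all }\lambda\in[0,1].
\]
\end{lemma}

We call such tables \emph{good}. The network is allowed to depend on the table.

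\begin{proof}
\emph{Step 1: the response at $u=0$.} The cone term in \eqref{eq:rec} vanishes at $u=0$. Hence
\begin{equation}\label{eq:direct}
r(0,g,\omega,\zeta)=\sum_{k,h}\alpha^{k,h}(\omega,g,\zeta)\,
\bigl\langle b^{k,h}(\omega),\,v^{k,h}(\bar X^k(\zeta))-\bar a^{k,h}(\omega)\bigr\rangle,
\end{equation}
where $b^{k,h}$ is the first row of $B_{M-1}\cdots B_{k+1}\partial_h\Phi_k$. We have $\|\bar\psi_1\|\le2\Lambda^3\alpha$, and $\alpha$ integrates to one. Therefore $\|B_k\|\le3H\Lambda^4$ and $|b^{k,h}|\le\Gamma:=(3H\Lambda^4)^M$. Also $|\log Z|\le\Lambda^2\le\Gamma$.

Project orthogonally in $\cH$ onto the functions that are supported on items and odd in $s$. This projection fixes $\tau$ and removes the centering in $R$. It follows that
\begin{equation}\label{eq:proj}
\|\lambda R(0)-\tau\|^2\ge\E_{g,\sigma}\frac1{N^2}\sum_{y,x}\bigl(A_{g,\sigma}(y,x)-W_{yx}\bigr)^2,
\end{equation}
where
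\[
A_{g,\sigma}(y,x):=\frac{\lambda\sigma}{2\sqrt2}\sum_{s=\pm1}s\,r\bigl(0,g,(y,\sigma),(x,s)\bigr).
\]
By \eqref{eq:direct}, each matrix $A_{g,\sigma}$ has the form
\begin{equation}\label{eq:form}
A(y,x)=\sum_{n=1}^{2MH}\alpha_n(y,x)\,\langle b_n(y),v_n(x)-a_n(y)\rangle,
\qquad
\alpha_n(y,x)=e^{\langle q_n(y),\kappa_n(x)\rangle-\theta_n(y)} .
\end{equation}
Here $n$ stands for $(k,h,s)$, and $g$ is absorbed into $\kappa_n$. Every parameter has norm at most $\Gamma$, and there are at most $12MHdN$ real parameters in total. Each item has $\mu$-mass $1/(4N)$, so the normalization of $\alpha$ gives
\begin{equation}\label{eq:mass}
\E_{g,\sigma}\frac1{N^2}\sum_{y,x}\alpha_n(y,x)\le4 .
\end{equation}

\emph{Step 2: rounding.} Let $\eta=(512MH\Gamma^3N)^{-1}$. Round each parameter in \eqref{eq:form} to a fixed $\eta$-net of its ball, and call the resulting matrix $\tilde A$. There are at most $(3\Gamma/\eta)^{12MHdN}$ possible results, and this list does not depend on $W$.

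Each exponent moves by at most $3\Gamma\eta\le1$, so $\alpha_n$ moves by at most $6\Gamma\eta\,\alpha_n$. Each of the inner products $\langle b_n,v_n-a_n\rangle$ moves by at most $4\Gamma\eta$ and stays at most $2\Gamma^2$ in absolute value. Consequently
\[
|\tilde A-A|\le16\Gamma^3\eta\sum_n\alpha_n\quad\text{entrywise}.
\]
Let $[\,\cdot\,]$ denote clipping to $[-1,1]$. The map $A\mapsto([A]-W_{yx})^2$ is $4$-Lipschitz, so
\begin{equation}\label{eq:round}
(A-W)^2\ge([A]-W)^2\ge([\tilde A]-W)^2-64\Gamma^3\eta\sum_n\alpha_n .
\end{equation}
By \eqref{eq:mass}, the last term has average at most $1/N$.

\emph{Step 3: a union bound.} Let $c$ be a fixed real matrix and $W$ a uniform table. Since $\cosh c\le e^{c^2/2}$, we have $\E\exp\sum(cW-c^2/2)\le1$. Markov's inequality gives
\[
\mathbb P\Bigl(\sum_{y,x}(c_{yx}-W_{yx})^2\le N^2-2t\Bigr)\le e^{-t}.
\]
Take $t=12MHdN\log(3\Gamma/\eta)+N$ and apply this to every possible $[\tilde A]$. Outside a set of tables of probability $e^{-N}$, \eqref{eq:proj} and \eqref{eq:round} yield
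\[
\|\lambda R(0)-\tau\|^2\ge1-\frac{24MHd\log(1536MH\Gamma^4N)+3}{N}.
\]
The logarithm is at most $24M\log(2H\Lambda N)$, so the right side is at least $1-\varepsilon$.
\end{proof}

\subsection{The trade-off and the optimal profile}

Define
\[
f_M:=1-\frac1M\sum_{n=0}^{M-1}\ell_n .
\]
For example, $f_2=u/2$, $f_3=u-u^2/6$ and $f_4=3u/2-u^2/2+u^3/24$.

\begin{theorem}[Accuracy against position bias]\label{thm:trade}
Let $W$ be good and $\varepsilon<1$. Every network in $\fT(M,H,d,\Lambda)$ satisfies
\begin{equation}\label{eq:trade}
\sqrt{\cE}+\sqrt{(M-1)\cB}\ge\sqrt{1-\varepsilon},
\qquad
\cE+\cB\ge\frac{1-\varepsilon}{M}.
\end{equation}
If $\cE+\cB\le(1+\eta)/M$ for some $\eta\in[0,1]$, then
\begin{equation}\label{eq:stab}
\int_0^1\|R-f_M\tau\|^2\dd p\le\frac{\eta+6\sqrt\varepsilon}{M}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:lag} and the Cauchy--Schwarz inequality,
\[
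\|R(0)-\tau\|\le\|R_0-\tau\|+\sum_{n=1}^{M-1}\|R_n\|
\le\sqrt{\cE}+\sqrt{(M-1)\cB}\le\sqrt{M(\cE+\cB)}.
\]
Lemma~\ref{lem:count} with $\lambda=1$ gives \eqref{eq:trade}.

Under the additional hypothesis, the same display gives $\|R(0)\|\le3$. Lemma~\ref{lem:count} with $\lambda=\sqrt\varepsilon/3$ then gives $2\lambda\langle R(0),\tau\rangle\le\varepsilon+9\lambda^2$. Thus $\langle R(0),\tau\rangle\le3\sqrt\varepsilon$.

For every polynomial $P$ of degree less than $M$, we have $\int_0^1P\,(1-f_M)\dd p=P(0)/M$. Expanding $R-f_M\tau=(R-\tau)+(1-f_M)\tau$ therefore gives
\[
\int_0^1\|R-f_M\tau\|^2\dd p=\cE+\cB+\frac{2(\langle R(0),\tau\rangle-1)}{M}+\frac1M,
\]
and \eqref{eq:stab} follows.
\end{proof}

The uniformity in Proposition~\ref{prop:response} allows the weights to be chosen separately at each length. Suppose a fixed architecture in the class, with fixed $O$, has weights $\vartheta$ in a compact set, and its maps depend continuously on $\vartheta$ in $C^1$. Then
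\[
\liminf_{L\to\infty}\ \inf_\vartheta\ \Err_L(\vartheta)\ge\frac{1-\varepsilon}{M}.
\]

\subsection{Lost-in-the-Middle as a consequence of learning}

\begin{corollary}\label{cor:lim}
Let $W$ be good, and consider a network in $\fT(M,H,d,\Lambda)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose $\limsup_L\Err_L<1-\varepsilon$. Then $\mathfrak m(p)\ge c\log^2(1/p)$ for some $c>0$ and all small $p$. For every sufficiently small $\delta$, the network is lost in the middle at scale $\delta$ for all large $L$.
\item For each $c>0$ there is $c'>0$, depending only on $c$ and $M$, such that $\cE+\cB\le1-\varepsilon-c$ implies $\int_0^1(\mathfrak m-1)^2\dd p\ge c'$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $\cE<1-\varepsilon$, so \eqref{eq:trade} forces $\cB>0$. Hence $\|R(u)\|^2$ is a polynomial of degree at least two with positive leading coefficient. This gives the bound on $\mathfrak m$. By Proposition~\ref{prop:response}(b), the limiting left average tends to infinity as $\delta\downarrow0$, while the limiting middle average stays bounded.

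For the right average, note that $I_L(L)=\E\Var(F_L\mid z_1,\dots,z_{L-1})$. The answer $T_L$ has conditional mean zero given the context, because $\sigma$ is a fair sign. Conditional centering is a contraction in $L^2$, so
\[
\sqrt{L\,I_L(L)}\ge\sqrt{L\,\E T_L^2}-\sqrt{\Err_L}=\sqrt{1-1/L}-\sqrt{\Err_L}.
\]
For large $L$ the right average is therefore at least a positive constant divided by $\delta$.

(b) By \eqref{eq:trade}, $\sqrt{(M-1)\cB}\ge c/2$. Also $\int\|R\|^2\dd p\le4$. The Gram matrix $(\langle R_n,R_m\rangle)$ thus lies in a compact set of positive semidefinite matrices that depends only on $c$ and $M$. On this set $\int(\mathfrak m-1)^2\dd p$ is continuous. It is positive because $\cB>0$.
\end{proof}

The corollary applies at every point of every training path that stays in the class. Part (b) shows that the density-balancing penalty of \cite{hy}, written for token replacement, cannot be driven to zero while any fixed amount of accuracy is retained. The recency in part (a) comes from the query token, as in \cite{chow}, and the target has it too. The primacy is forced on the network and is absent from the target.

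\subsection{Attaining the frontier}

\begin{theorem}\label{thm:attain}
Fix $M\ge2$ and a real polynomial $f$ of degree at most $M-1$ with $f(0)=0$. For large $N$ there is a network in $\fT(M,1,14,N^4)$, independent of $W$, such that $\E[F_L\mid\omega]=0$ for all $L$ and
\[
\sup_W\int_0^1\|R-f\tau\|^2\dd p\longrightarrow0\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
Write $f=\sum_{n=1}^{M-1}\gamma_nu^n/n!$. Take $O=I$, $\beta=N^3$ and $\mathbf c(x)=(\cos\frac{2\pi x}{N},\sin\frac{2\pi x}{N})$. Extend $s,t,\sigma$ by zero to tokens of the other types. Query and key vectors that are not specified below are zero.
\begin{itemize}[leftmargin=2em]
\item In layer $0$, a cell $(y,x,t)$ has query vector $\beta\mathbf c(x)$, and an item $(x,s)$ has key $\mathbf c(x)$. The value is $s$. Each token stores $U^0=t\,a$, where $a$ is its attention output.
\item In layer $n=1,\dots,M-1$, cells and query tokens of row $y$ have query vector $\beta\mathbf c(y)$, and cells of row $y$ have key $\mathbf c(y)$. The value is $U^{n-1}$. The attention output is stored as $U^n$.
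\item The output is $F_L=\frac{\sigma}{\sqrt2}\sum_n\gamma_nU^n_L$.
\end{itemize}
The state holds four planar codes, three signs, the current $U$, the running sum and the output. That makes $14$ coordinates, all bounded in terms of $f$. After a cutoff, $\Lambda=N^4$ suffices for large $N$.

The attention weights do not depend on the item signs. Flipping all item signs negates $F_L$ and preserves the law of the input, so $\E[F_L\mid\omega]=0$. By the same symmetry, all limiting values of the $U^n$ vanish.

Let $\alpha_0$ be the limiting kernel of layer $0$, and $\alpha_1$ that of the later layers. Let $P$ be the Markov operator $P\phi(z)=\int\alpha_1(z,z')\phi(z')\dd\mu(z')$. By \eqref{eq:rec}, the $U^0$-component of $\xi$ is $\phi_\zeta(z):=t(z)\alpha_0(z,\zeta)s(\zeta)$, and the $U^n$-component is $(u^n/n!)P^n\phi_\zeta$.

Since $1-\cos(2\pi/N)\ge8/N^2$, a matching key beats every other key by a score of at least $8N$ for large $N$. Up to errors $N^{O(1)}e^{-8N}$, we therefore have:
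\begin{itemize}[leftmargin=2em]
\item $\alpha_0\bigl((y,x,t),(x',s)\bigr)=2N\,\mathbf 1_{\{x=x'\}}$;
\item at a cell or query token of row $y$, $P$ averages over the $N$ cells $(y,x,W_{yx})$.
\end{itemize}
For $1\le n<M$ this gives, uniformly in all variables,
\begin{equation}\label{eq:lookup}
P^n\phi_{(x,s)}(y,\sigma)=2sW_{yx}+o(1).
\end{equation}
If $\zeta$ is a cell, then $\phi_\zeta=0$. Hence the coefficients of $R$ differ from those of $f\tau$ by $o(1)$.
\end{proof}

For $\lambda\in[0,1]$, take $f=\lambda\bigl(1-\frac1{M-1}\sum_{n=1}^{M-1}\ell_n\bigr)$. Then
\[
\cE=(1-\lambda)^2+o(1),\qquad \cB=\frac{\lambda^2}{M-1}+o(1).
\]
These points trace the whole frontier. The choice $\lambda=1-1/M$ gives $f=f_M$ and $\lim_L\Err_L=1/M+o(1)$. This completes the proof of Theorem~\ref{thm:main}(i)--(iii).

\begin{remark}[Strong penalties erase the task]
Fix $M$ and $\gamma>0$. Suppose $d\ge14$, $\Lambda\ge N^4$, $\varepsilon\to0$ and $W$ is good. By \eqref{eq:trade} and Cauchy--Schwarz, the infimum of $\cE+\gamma\cB$ is at least $\gamma/(\gamma+M-1)-o(1)$. This value is attained at $\lambda=(M-1)/(\gamma+M-1)$, which tends to zero as the penalty $\gamma$ grows.
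\end{remark}

\begin{remark}[The width range is nearly sharp]
With width $N+2$, one uniform attention head computes the signed histogram of the items. A tokenwise map that has memorized $W$ then outputs $T_L$ exactly. For fixed $M,H$ and polynomial $\Lambda$, the condition $\varepsilon<1$ is thus within a logarithmic factor of the true threshold in $d$.
\end{remark}

\section{Influence-Control Laws}\label{sec:control}

\subsection{A law that applies to every network}

A token that enters early affects the keys and values of many later tokens, whereas one that enters late affects few. The following procedure compensates for this. It compares the state of each token with the states of its earlier copies.

Choose an injective map $\mathbf c$ from $\cV$ to the unit circle. Split $\R^d$ into $O$-invariant lines and planes on which $O$ acts by $\pm1$ or by a rotation. Choose $\varrho\in\R^d$ with a nonzero component in each. Then $\langle\varrho,g\varrho\rangle<|\varrho|^2$ for every $g\in G\setminus\{I\}$. Let $\mathsf D_\beta$ denote causal attention with scores
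\[
\beta\bigl(\langle\mathbf c(z_i),\mathbf c(z_l)\rangle+\langle\varrho,O^{i-l}\varrho\rangle\bigr).
\]

\smallskip
\noindent\textbf{Algorithm 1: filtering keys and values over repeated tokens.}
\begin{enumerate}[leftmargin=2em,label=\arabic*.]
\item Choose an order $K\ge1$ and a sharpness $\beta>0$.
\item Before each layer $k=1,\dots,M-1$, insert $K-1$ layers that compute
\[
\widetilde X^k=\sum_{n=0}^{K-1}\Bigl(1-\frac nK\Bigr)(I-\mathsf D_\beta)^nX^k .
\]
\item In layer $k$, compute keys and values from $\widetilde X^k$. Continue to use $X^k$ for the queries and in $\Phi_k$.
\end{enumerate}
The new state holds $X$, the current iterate $(I-\mathsf D_\beta)^nX$, the running sum and $\mathbf c(z)$. The result is a network of the form \eqref{eq:layer}, with width $3d+2$, depth $1+(M-1)K$ and rotary matrix $O\oplus I$. The inserted layers do not depend on the original weights, the source or $L$.

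\begin{theorem}[Universal contraction of position bias]\label{thm:law}
Fix a network in $\fT(M,H,d,\Lambda)$, an order $K$ and a stationary weakly mixing source. As $\beta\to\infty$, the limiting prediction of the modified network converges to that of the original. The coefficients of its response converge to those of a polynomial $R^{[K]}$ satisfying
\[
\int_0^1R^{[K]}\dd p=\bar R,
\qquad
\int_0^1\|R^{[K]}-\bar R\|^2\dd p\le\frac eK\,\cB .
\]
For $M=2$ the last integral equals $\cB/K$.
\end{theorem}

\begin{proof}
\emph{Step 1: the sharp limit.} The limiting kernel of $\mathsf D_\beta$ factors as $\alpha^{\rm tok}_\beta(z,z')\,\alpha^{\rm ph}_\beta(g)$. For $z\in\supp\mu$, the first factor is $O(e^{-c\beta})$ when $z'\ne z$, for some $c>0$. The second is an approximate identity on $G$. Its supremum is $e^{o(\beta)}$, because every neighborhood of $I$ has positive Haar measure.

Let $\bar Y$ be the limiting input of an inserted head, and $\bar a$ its limiting output. Then $\bar a-\bar Y=O(e^{-c\beta})$ on $\supp\mu$. By induction over the layers, the limits of both $X^k$ and $\widetilde X^k$ converge to the original $\bar X^k$ on $\supp\mu$. The same holds for $X^k$ on all of $\cV$, since only keys and values at tokens of $\supp\mu$ enter the limiting averages. This proves the claim about predictions.

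The source term of an inserted head is
\[
\alpha^{\rm tok}_\beta(z,\zeta)\,\alpha^{\rm ph}_\beta(g)\,\bigl(\bar Y(\zeta)-\bar a(z)\bigr).
\]
For $z,\zeta\in\supp\mu$, the first factor is $O(e^{-c\beta})$ if $z\neq\zeta$, and the last is $O(e^{-c\beta})$ if $z=\zeta$. So this term tends to zero uniformly.

The scores of the head depend only on the codes $\mathbf c$, whose $\xi$-components vanish. Its remaining contribution to \eqref{eq:rec} is therefore $\cJ$ composed with averaging against its kernel. This averaging is a contraction in the supremum norm and converges strongly to the identity on $C(G\times\supp\mu)$. In the limit, $\mathsf D_\beta$ thus acts on responses as $\cJ$.

Put $w=1-\cJ$ and $\varphi(w)=(w+\dots+w^K)/K$. Then
\[
\cJ\sum_{n=0}^{K-1}\Bigl(1-\frac nK\Bigr)w^n=1-\varphi(w).
\]
By induction over the layers, the $X$-components of the new response converge, coefficient by coefficient, to the solution of
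\[
\xi^{k+1}=S_k+B_k\xi^k+C_k\bigl(1-\varphi(w)\bigr)\xi^k .
\]
No filter is needed at $k=0$, because $\xi^0=0$.

\emph{Step 2: substitution.} The new recursion is \eqref{eq:rec} with $w$ replaced by $\varphi(w)$. The operators $B_k$ and $C_k$ commute with $w$, and $S_k$ does not depend on $u$. The original response is $R=\sum_nR_nw^n1$, so
\[
R^{[K]}=\sum_nR_n\,\varphi(w)^n1
=R_0+\sum_{m\ge1}\Bigl(\sum_{n\ge1}p_n(m)R_n\Bigr)\ell_m .
\]
Here $p_n(m)$ is the probability that a sum of $n$ independent uniform variables on $\{1,\dots,K\}$ equals $m$. In particular, the mean of $R^{[K]}$ is $R_0=\bar R$.

\emph{Step 3: a renewal estimate.} Let $\rho(m)=\sum_{n\ge0}p_n(m)$. Then $\rho(0)=1$, $\rho$ vanishes on the negative integers, and $\rho(m)=K^{-1}\sum_{i=1}^K\rho(m-i)$ for $m\ge1$. For $1\le m\le K$ this gives
\[
\rho(m)=\frac1K\Bigl(1+\frac1K\Bigr)^{m-1}\le\frac eK .
\]
Each later value is an average of earlier values with positive index, so $\rho(m)\le e/K$ for all $m\ge1$. By Cauchy--Schwarz,
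\[
\sum_{m\ge1}\Bigl\|\sum_{n\ge1}p_n(m)R_n\Bigr\|^2
\le\sum_{m\ge1}\rho(m)\sum_{n\ge1}p_n(m)\|R_n\|^2\le\frac eK\,\cB .
\]
For $M=2$ the left side is $\|R_1\|^2/K=\cB/K$.
\end{proof}

This proves Theorem~\ref{thm:main}(iv). It also gives
\[
\int_0^1\Bigl|\|R^{[K]}\|^2-\|\bar R\|^2\Bigr|\dd p\le2\|\bar R\|\sqrt{e\cB/K}+e\cB/K .
\]
If $\bar R\ne0$, the influence density of the context therefore tends to the uniform density in $L^1$ as $K\to\infty$.

\begin{remark}[Optimality]
The two-layer network of Theorem~\ref{thm:attain} with $f(u)=u$ has $\cE=o(1)$ and $\cB=1+o(1)$. Algorithm 1 turns it into a network of depth $K+1$ with $\cE=o(1)$ and $\cB=1/K+o(1)$. By \eqref{eq:trade}, for a good table no network of that depth with $\varepsilon=o(1)$ and $\cE=o(1)$ has asymptotically smaller bias.
\end{remark}

\subsection{Changing the mask}

The lower bound is caused by full causal attention. It can be avoided by removing the mask, and also by making the mask more restrictive.

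\begin{proposition}\label{prop:window}
Take the network of Theorem~\ref{thm:attain} with $M=2$ and $f(u)=u$. Either remove the mask in both layers, or restrict layer $0$ to the window $i-n<l\le i$ with $n=n(N)$ sufficiently large. In both cases,
\[
\sup_W\limsup_{L\to\infty}\Err_L\longrightarrow0\qquad(N\to\infty).
\]
\end{proposition}

\begin{proof}
Let $\hat\alpha^0$ and $\hat\alpha^1$ be the finite attention matrices, and put $b_j=\sum_iL\hat\alpha^1_{Li}\,t_i\,\hat\alpha^0_{ij}$. Then $F_L=\frac{\sigma}{\sqrt2L}\sum_js_jb_j$. The $b_j$ do not depend on the item signs, which are independent and fair. Hence
\[
\Err_L=\frac1{2L}\sum_{j<L}\E\bigl[s_j^2(b_j-2W_{yx_j})^2\bigr].
\]
With a window, and for $n\le j\le L-n$,
\[
b_j=\frac1n\sum_{i=j}^{j+n-1}(L\hat\alpha^1_{Li})\,t_i\,(n\hat\alpha^0_{ij}),
\qquad |b_j|\le e^{4\beta}.
\]
Apply the law of large numbers to the two normalizers and to the outer sum. As $L\to\infty$ and then $n\to\infty$, it gives
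\[
b_j-\int\alpha_1(\omega,z)\,t(z)\,\alpha_0(z,z_j)\dd\mu(z)\longrightarrow0
\]
in mean square, uniformly over these $j$. For fixed $n$ and $\beta$, the other indices contribute $O(1/L)$ to $\Err_L$. Without masks, the same argument applies with $n=L$ and with $i$ running over all positions. By \eqref{eq:lookup}, the integral equals $2W_{yx_j}+o(1)$ on items. There are finitely many tables for each $N$, so one window works for all of them.
\end{proof}

On this task, for large $N$ and good tables, one windowed layer followed by one global layer therefore beats every full-attention causal network of any fixed depth with $\varepsilon=o(1)$.

\section{Conclusion and limitations}\label{sec:end}

For full causal attention in the long-context limit, position bias cannot in general be removed by choosing the weights. On a task with no positional structure, accuracy and bias obey an exact trade-off, the best relative error is $1/M+o(1)$, and learning forces primacy. Depth reduces the bias of every network at rate $1/K$, and this rate cannot be improved.

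The context length tends to infinity before the other parameters, and we give no rate in $L$. The lengths needed may be very large. The lower bound concerns one family of tasks. It does not cover sliding windows, linear distance biases, absolute or length-dependent encodings, or scores that grow with $L$. It vanishes as $M\to\infty$ and so says nothing about the continuous-depth limit. Algorithm 1 preserves predictions only asymptotically and on stationary weakly mixing sources, and it relies on tokens being repeated. We have not tested it on trained language models.

Natural next steps are a finite-length form of \eqref{eq:trade}, the corresponding frontier for tasks that need more than two hops, and a control law for nonstationary contexts.

\appendix
\section{Proof of the Long-Context Limit}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:response}]
\emph{Step 1: equidistribution.} Let $\chi$ be a character of $G$ and $z\in\cV$. Almost surely,
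\[
\frac1n\sum_{l\le n}\chi(O)^l\,\mathbf 1_{\{z_l=z\}}\longrightarrow\mu(z)\,\mathbf 1_{\{\chi=1\}} .
\]
This follows from the ergodic theorem. Indeed, $\chi(O)\neq1$ when $\chi\ne1$, and a weakly mixing process has no nonconstant eigenfunctions. There are countably many characters, and they span a dense subspace of $C(G)$. Fix a realization for which all these limits hold.

For continuous $f$ on $[0,1]\times G\times\cV$, we then have
\begin{equation}\label{eq:equi}
\frac1L\sum_{n<l\le i}f\Bigl(\frac lL,gO^{\pm l},z_l\Bigr)
-\int_{n/L}^{i/L}\!\!\iint f\dd g'\dd\mu\dd p\longrightarrow0 .
\end{equation}
The convergence is uniform in $0\le n\le i\le L$, in $g\in G$, and in $f$ over compact sets. To see this when $f$ does not depend on $p$, subtract two partial sums. For general $f$, approximate by step functions in $p$. Uniformity follows by taking a finite net, since the translates of a compact family form a compact family. Altering two tokens changes \eqref{eq:equi} by $O(1/L)$.

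\emph{Step 2: the states.} Put $\omega$ at position $L$ and any token at one position $j$. We claim that for each $\delta>0$,
\begin{equation}\label{eq:states}
\max_{\delta L\le i\le L}|X_i^k-\bar X^k(z_i)|=o(1),
\end{equation}
uniformly in these choices. This is trivial for $k=0$. If it holds at level $k$ for every $\delta$, boundedness gives $L^{-1}\sum_l|X_l^k-\bar X^k(z_l)|=o(1)$. By \eqref{eq:equi}, for $i\ge\delta L$,
\[
\frac1i\sum_{l\le i}w_{il}=Z(z_i)+o(1),\qquad a_i=\bar a(z_i)+o(1).
\]
This proves \eqref{eq:states} at level $k+1$. It also proves (a).

\emph{Step 3: an a priori bound.} Let $X$ and $X'$ be the states obtained with $z_j=\zeta$ and $z_j=\zeta'$, and put $\Delta=X-X'$. Then $\Delta_l^k=0$ for $l<j$, and $\Delta_l^0=0$ for $l>j$. For each head we have the exact identity
\begin{equation}\label{eq:diff}
a_i-a_i'=\frac{\sum_{l\le i}\bigl[\psi(X_i^k,O^{i-l},X_l^k;a_i')-\psi(X_i'^k,O^{i-l},X_l'^k;a_i')\bigr]}{\sum_{l\le i}w_{il}},
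\end{equation}
because the primed terms sum to zero.

Let $i>j$. The denominator is at least $ci$, and the term $l=j$ is bounded. Every other term is at most $C(|\Delta_i^k|+|\Delta_l^k|)$. Hence
\[
|\Delta_i^{k+1}|\le C\Bigl(|\Delta_i^k|+\frac1i+\frac1i\sum_{j<l\le i}|\Delta_l^k|\Bigr).
\]
Since $\sum_{j<l\le i}1/l\le\log(i/j)$, induction gives, for every input sequence,
\begin{equation}\label{eq:apriori}
i\,|\Delta_i^k|\le C\bigl(1+\log(i/j)\bigr)^{k-1},\qquad i>j,\ k\ge1 .
\end{equation}

\emph{Step 4: the leading term.} We claim that, uniformly in $\delta L\le j<i\le L$,
\begin{equation}\label{eq:lead}
i\,\Delta_i^k=\xi^k\Bigl(\log\frac ij,O^{i-j},z_i,\zeta\Bigr)-\xi^k\Bigl(\log\frac ij,O^{i-j},z_i,\zeta'\Bigr)+o(1).
\end{equation}
This holds for $k=0$. Assume it at level $k$, and write $u=\log(i/j)$ and $g=O^{i-j}$.

By \eqref{eq:apriori}, $\Delta_l^k=O(1/L)$ for $l\ne j$. The derivatives of $\psi$ are uniformly continuous on the compact range of the states. We may therefore linearize each term $l\ne j$ in \eqref{eq:diff}, with error $o(1/L)$ per term. By Step 2, evaluating the derivatives at the limiting states costs a further $o(1)$ in total. Thus
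\begin{align*}
i(a_i-a_i')={}&\bar\psi(z_i,g,\zeta)-\bar\psi(z_i,g,\zeta')
+\Bigl(\frac1i\sum_{l\le i}\bar\psi_1(z_i,O^{i-l},z_l)\Bigr)\,i\Delta_i^k\\
&+\sum_{j<l\le i}\frac1l\,\bar\psi_2\bigl(z_i,g(O^{l-j})^{-1},z_l\bigr)\,l\Delta_l^k+o(1).
\end{align*}
Insert \eqref{eq:lead} and apply \eqref{eq:equi}. The test functions range over a compact family, since $j/L\in[\delta,1]$ and $g\in G$. The first sum becomes $\iint\bar\psi_1\dd g'\dd\mu$. After the change of variable $t=\log(l/j)$, the second becomes
\[
\int_0^u\!\!\iint\bar\psi_2(z_i,gg'^{-1},z')\bigl[\xi^k(t,g',z',\zeta)-\xi^k(t,g',z',\zeta')\bigr]\dd g'\dd\mu(z')\dd t .
\]
Linearizing $\Phi_k$ now gives \eqref{eq:rec}, and hence \eqref{eq:lead} at level $k+1$.

\emph{Step 5: second moments.} Take $i=L$ and $k=M$. Write $R_{[j]}(\zeta)=R(\log\frac Lj)(O^{L-j},\omega,\zeta)$, and let $z_j'$ be the replacement token. By \eqref{eq:apriori}, \eqref{eq:lead} and bounded convergence,
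\[
L(F_L-F_L^{(j)})-\bigl(R_{[j]}(z_j)-R_{[j]}(z_j')\bigr)\longrightarrow0
\]
in mean square, uniformly in $\delta L\le j<L$. For every $j<L$, both terms are bounded by $C(1+\log(L/j))^{M-1}$. The square of this bound is integrable in $p=j/L$, so the indices $j<\delta L$ are negligible as $\delta\downarrow0$.

The variables $z_j$, $z_j'$ and $\omega$ are independent, and $R_{[j]}$ is centered. Hence $L^2I_L(j)=\E R_{[j]}(z_j)^2+o(1)$. Summing over $j$ and using \eqref{eq:equi} proves (b).

For (c), we use the Efron--Stein inequality \cite[Theorem 3.1]{blm}. It states that a square-integrable function $D$ of independent variables satisfies $\Var D\le\frac12\sum_j\E(D-D^{(j)})^2$, where $D^{(j)}$ has its $j$th variable resampled. Apply it, conditionally on $\omega$, to
\[
D=F_L-\frac1L\sum_{j<L}R_{[j]}(z_j).
\]
The preceding estimates give $\E\Var(D\mid\omega)=o(1/L)$. Up to this error, the conditional fluctuation of $F_L-T_L$ is the sum of the independent centered terms $L^{-1}\bigl(R_{[j]}(z_j)-\tau(\omega,z_j)\bigr)$. Adding their variances and using \eqref{eq:equi} proves (c).

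Finally, the network entered the estimates only through bounds and moduli of continuity of its maps and their derivatives on a compact set, and through compact families of test functions in \eqref{eq:equi}. All of these are uniform over a $C^1$-compact set of networks.
\end{proof}

\end{document}
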